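\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thrm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Exmpl}{Example}[section]

\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\slc}[1]{\langle #1\rangle}
\newcommand{\gl}{\tfrac{u}{v}}
\newcommand{\mor}{\dashrightarrow}

\title{On Completeness of Graph Refutation for Relational Inclusions:\\
a Proof without Co-limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the graph refutation calculus of Veloso and Veloso is
complete: a basic graph with empty extension in every model expands to a zero
graph. By choosing images with the fewest nodes, we obtain the counter-model from
a union of finite drafts, with no co-limit and no rank function. The argument
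covers any set of basic slices as hypotheses. We also verify soundness, making
explicit a side condition of one conversion rule.
\end{abstract}

\section{Introduction}\label{sec:intro}

We present a short, self-contained proof of the correctness theorem for the graph
refutation calculus of Veloso and Veloso~\cite[Theorem~4.1]{VV12}. The theorem
says that a label deriving a zero graph is null, and that a null basic graph
expands to a zero graph.\footnote{For soundness, the rule for complemented small
slices must be read with distinct input and output nodes
(see~\ref{sub:conv}).} The same proof gives the version with basic slices as
hypotheses~\cite[Theorem~5.1]{VV12}.

The substance of the theorem is completeness. From a slice that cannot be refuted
one has to build a model, and it is natural to do so by expanding the slice
forever. An expansion, however, may identify two nodes, so the successive slices
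need not contain one another. The argument outlined in~\cite{VV12} forms a
saturated family of slices linked by morphisms and takes its co-limit. It then
analyses the resulting model with two measures, rank and set of embedded slices.
The later proof for predicate logic~\cite[Section~4.3]{VV13} also goes through a
co-limit.

We use one finite choice instead: among the images of a slice in irrefutable
slices, take one with the fewest nodes. No two of its nodes will ever be
identified. The stages of the construction can therefore be nested, and the
counter-model is read off their union by an induction on labels.

Section~\ref{sec:motiv} shows the obstacle and the remedy on an example.
Section~\ref{sec:lang} recalls the language. Section~\ref{sec:calc} recalls the
rules and proves the theorem; a reader who knows the calculus needs
only~\ref{sub:concepts} and~\ref{sub:compl} for completeness.
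Section~\ref{sec:hyp} deals with hypotheses, and Section~\ref{sec:concl} compares
the proof with earlier work.

\section{Motivation: underlying ideas}\label{sec:motiv}

We begin informally; the definitions are in Sections~\ref{sec:lang}
and~\ref{sec:calc}.

A slice can be read as a model, whose elements are the nodes and whose relations
are given by the arcs labeled by relation names. An arc $u\,\ol{T}\,v$ asserts
that the pattern $T$ cannot be satisfied at $(u,v)$, and this may be false in that
model. Expansion supplies missing information by asking whether a pattern $T$
holds at a pair $(u,v)$. The answer ``yes'' glues a copy of $T$ there, and the
answer ``no'' adds the arc $u\,\ol{T}\,v$. When every question has exactly one
answer, all the arcs will be true.

\begin{Exmpl}\label{ex:merge}
Let $E$ be the slice with one node and no arcs, which denotes identity. Let $F$ be
the slice with the single arc $x\,\ol{E}\,y$, which denotes diversity. Consider
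the slice $S$ with two nodes and the parallel arcs
\[ x\xrightarrow{\ r\ }y, \qquad x\xrightarrow{\ \ol{F}\ }y . \]
It denotes the intersection of $r$ with the identity, so it is not null. We ask
whether $E$ holds at $(x,y)$.
\begin{enumerate}
\item The answer ``no'' adds $x\,\ol{E}\,y$. This is a copy of $F$ parallel to
$\ol{F}$, which is a conflict.
\item The answer ``yes'' identifies $x$ with $y$. It leaves one node with loops
$r$ and $\ol{F}$, and both loops are true in the corresponding one-element model.
\end{enumerate}
So, merely by adding nodes and arcs to $S$, one cannot answer this question
without conflict.
\end{Exmpl}

Here one should have started from the one-node image of $S$. In general we will
pass to a smallest image at every stage, so that identifications are made before
any question forces them.

\section{Graph Language}\label{sec:lang}

We now recall the language of~\cite{VV12} (in~\ref{sub:syntax}) and the facts on
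morphisms that we need (in~\ref{sub:concepts}).

\subsection{Syntax and semantics}\label{sub:syntax}

Fix denumerable sets of \emph{relation names} and of \emph{nodes}, and three
distinct nodes $x,y,z$. The following notions are defined together.
\begin{itemize}
\item \emph{Labels} are built from relation names, slices, graphs and the
constants $\bot,\top,\mathbb{I},\mathbb{D}$ by the operations $\ol{L}$,
$L^{\smile}$, $L\sqcap K$, $L\sqcup K$, $L\,;K$ and $L\dagger K$.
\item A \emph{sketch} is a set $N$ of nodes with a set of \emph{arcs} $u\,L\,v$,
where $u,v\in N$ and $L$ is a label. It is a \emph{draft} if both sets are finite.
\item A \emph{slice} $S$ is a draft with an input node $x_S$ and an output node
$y_S$, possibly equal. A \emph{graph} is a finite set of slices.
\end{itemize}
Notions defined for sketches apply to a slice by forgetting its input and output.
We write $S+u\,L\,v$ for $S$ with this arc and its end nodes added. The
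\emph{basic} labels are the relation names and the labels $\ol{T}$, where $T$ is a
slice whose arcs have basic labels. A sketch, slice or graph is \emph{basic} if
all its arcs have basic labels.

A \emph{model} is a set $M$ with a relation $[r]\subseteq M^2$ for each relation
name $r$. It gives every label $L$ an \emph{extension} $[L]\subseteq M^2$, as
follows.
\begin{itemize}
\item The constants denote the empty, full, identity and diversity relations. The
operations denote complement, converse, intersection, union, composition and
relative sum, the last being $[L\dagger K]:=M^2\setminus[\,\ol{L}\,;\ol{K}\,]$.
\item An assignment $g$ of elements of $M$ to the nodes of a sketch
\emph{satisfies} it if $(gu,gv)\in[L]$ for each of its arcs $u\,L\,v$.
\item For a slice, $[S]:=\{(gx_S,gy_S): g\text{ satisfies }S\}$. For a graph,
$[G]:=\bigcup_{S\in G}[S]$.
\end{itemize}
An inclusion $L\sqsubseteq K$ \emph{holds} in a model if $[L]\subseteq[K]$, and is
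\emph{valid} if it holds in all models. We write $L\equiv K$ if $[L]=[K]$ in all
models, and call $L$ \emph{null} if $L\equiv\bot$.

\subsection{Concepts and constructions}\label{sub:concepts}

A \emph{morphism} $\theta:\Sigma\mor\Sigma'$ of sketches is a map of nodes that
sends each arc $u\,L\,v$ of $\Sigma$ to an arc $\theta u\,L\,\theta v$ of
$\Sigma'$, with the same label. Its \emph{image} is the sketch formed by the nodes
and arcs so obtained. A slice $T$ \emph{occurs at} $(u,v)$ in $\Sigma$ if some
morphism $T\mor\Sigma$ sends $x_T$ to $u$ and $y_T$ to $v$.

A sketch is \emph{zero} if it has an arc $u\,\ol{T}\,v$ such that the slice $T$
occurs in it at $(u,v)$. Given a set $\Gamma$ of slices, a sketch is
\emph{$\Gamma$-erasable} if it receives a morphism from a member of $\Gamma$, and
\emph{$\Gamma$-zero} if it is zero or $\Gamma$-erasable. A graph is zero, or
$\Gamma$-zero, if all its slices are. A \emph{$\Gamma$-model} is a model in which
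every member of $\Gamma$ has empty extension. For $\Gamma=\emptyset$, these are
just the zero sketches, the zero graphs and all models.

\begin{Lem}\label{lem:zero}
Let $\Gamma$ be a set of slices.
\begin{enumerate}
\item[(a)] If $\Sigma$ is $\Gamma$-zero and has a morphism to $\Sigma'$, then
$\Sigma'$ is $\Gamma$-zero.
\item[(b)] If the union of sketches $\Sigma_0\subseteq\Sigma_1\subseteq\cdots$ is
$\Gamma$-zero, then so is some $\Sigma_n$.
\item[(c)] A $\Gamma$-zero slice has empty extension in every $\Gamma$-model.
\end{enumerate}
\end{Lem}
\begin{proof}
For (a), compose the morphisms. For (b), a witness uses only finitely many nodes
and arcs. For (c), if $g$ satisfies $S$ and $\theta:T\mor S$, then $g\theta$
satisfies $T$. Hence $T\notin\Gamma$, and $\theta x_T\,\ol{T}\,\theta y_T$ is not
an arc of $S$.
\end{proof}

A \emph{question} is a triple $q=(u,T,v)$, where $u,v$ are nodes and $T$ is a
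basic slice. It is a question \emph{on} $\Sigma$ if $u,v$ are nodes of $\Sigma$.
The sketch $\Sigma$ \emph{answers} $q$ if $T$ occurs in it at $(u,v)$ or
$u\,\ol{T}\,v$ is one of its arcs. Morphisms preserve answers: if $\Sigma$ answers
$q$ and $\theta:\Sigma\mor\Sigma'$, then $\Sigma'$ answers
$\theta q:=(\theta u,T,\theta v)$.

For nodes $u,v$ of a slice $S$ (added to $S$ if absent), the \emph{glued slice}
$S\gl T$ is the disjoint union of $S$ and $T$, with $x_T$ identified with $u$ and
$y_T$ with $v$. Its input and output come from $S$. There is an evident morphism
$\sigma:S\mor S\gl T$, and $T$ occurs at $(\sigma u,\sigma v)$. An assignment
satisfying $S\gl T$ amounts to assignments $g$ satisfying $S$ and $h$ satisfying
$T$, with $hx_T=gu$ and $hy_T=gv$. Hence
\begin{equation}\label{eq:glue}
S\gl T\;\equiv\;S+u\,T\,v .
\end{equation}

\section{Refutation Calculus}\label{sec:calc}

We now recall conversion (in~\ref{sub:conv}) and expansion (in~\ref{sub:exp}),
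checking soundness on the way. We then prove completeness (in~\ref{sub:compl}).

\subsection{Label conversion}\label{sub:conv}

Write $\slc{a_1,\dots,a_k}$ for the slice with input $x$, output $y$ and arcs
$a_1,\dots,a_k$, whose nodes are $x$, $y$ and the ends of these arcs. Let $E$ be
the one-node arcless slice. Table~\ref{tab:rules} lists the conversion rules
of~\cite{VV12}. As there, they apply in any context, and a slice is identified
with its singleton graph. A label \emph{converts} to another if finitely many
applications lead from the first to the second.

\begin{table}[ht]
\[
\begin{array}{rcl@{\qquad}rcl}
\bot&\rhd&\{\,\} & L^{\smile}&\rhd&\{\slc{y\,L\,x}\}\\[3pt]
\top&\rhd&\{\slc{\,}\} & L\sqcap K&\rhd&\{\slc{x\,L\,y,\ x\,K\,y}\}\\[3pt]
\mathbb{I}&\rhd&\{E\} & L\sqcup K&\rhd&\{\slc{x\,L\,y},\ \slc{x\,K\,y}\}\\[3pt]
\mathbb{D}&\rhd&\{\slc{x\,\ol{E}\,y}\} &
  L\,;K&\rhd&\{\slc{x\,L\,z,\ z\,K\,y}\}\\[3pt]
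\ol{\ol{L}}&\rhd&L &
  L\dagger K&\rhd&\{\slc{x\ \ol{\slc{x\,\ol{L}\,z,\ z\,\ol{K}\,y}}\ y}\}
\end{array}
\]
\[
\begin{array}{lrcll}
(\cup)&\{S+u\,H\,v\}&\rhd&\{S\gl T: T\in H\}&\text{$H$ a graph}\\[3pt]
(\ol{\cup})&\ol{H}&\rhd&\slc{x\,\ol{T}\,y: T\in H}&\text{$H$ a graph}\\[3pt]
(\ol{\cap})&\ol{\{S\}}&\rhd&\{\slc{u\,\ol{L}\,v}: u\,L\,v\text{ an arc of }S\}
  &\text{$S$ small}\\[3pt]
(\ol{r})&\ol{r}&\rhd&\ol{\slc{x\,r\,y}}&\text{$r$ a relation name}
\end{array}
\]
\caption{Operational rules (above) and structural rules (below)}\label{tab:rules}
\end{table}

In rule $(\ol{\cap})$, \emph{small} means that the only nodes of $S$ are its input
and output, which are distinct and have been renamed $x$ and
$y$.\footnote{Distinctness is not stated in~\cite{VV12}, but the renaming used
there presupposes it. Without it, one could convert $\ol{\{E\}}$, which denotes
diversity, to the empty graph.}

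\begin{Lem}\label{lem:conv}
If $L$ converts to $K$, then $L\equiv K$.
\end{Lem}
\begin{proof}
The operational rules restate the meanings of the constants and operations. Rule
$(\cup)$ follows from~\eqref{eq:glue}, by taking the union over $T\in H$. Rules
$(\ol{\cup})$ and $(\ol{\cap})$ are De Morgan's laws, and $(\ol{r})$ follows from
$\slc{x\,r\,y}\equiv r$. Finally, replacing a constituent of a label by an
equivalent one does not change its extension.
\end{proof}

The next fact serves only to apply the theorem to inclusions
(Corollary~\ref{cor:incl}).

\begin{Prop}[Conversion]\label{prop:conv}
Every graph converts to a basic graph.
\end{Prop}
\begin{proof}
Call a label \emph{ready} if it is a relation name or converts to a basic graph.
\begin{enumerate}
\item[(i)] If $L$ is ready, so is $\ol{L}$. Convert $L$, or use $(\ol{r})$ if $L$
is a name, and then use $(\ol{\cup})$.
\item[(ii)] A graph with ready arc labels is ready. Convert the labels other than
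names to basic graphs, and remove their arcs by $(\cup)$. Each use of $(\cup)$
replaces a slice by finitely many slices with fewer non-basic arcs, so the process
ends.
\end{enumerate}
By induction, every label is ready. Complements fall under (i), and slices and
graphs under (ii). For a constant or any other operation, the operational rule
gives a graph that is ready by (i) and (ii).
\end{proof}

\subsection{Graph expansion}\label{sub:exp}

For a graph $G$, slices $S$ and $T$, and nodes $u,v$ of $S$, the \emph{expansion
rule} is
\[
(\mathtt{Exp})\qquad
G\cup\{S\}\ \lhd\ G\cup\{\,S\gl T,\ \ S+u\,\ol{T}\,v\,\}.
\]
The two sides are equivalent by~\eqref{eq:glue}, since every pair lies in $[T]$ or
in $[\ol{T}]$. A graph \emph{expands} to another if zero or more such steps lead
from the first to the second.\footnote{One may demand $S\notin G$ without
affecting the results. If $H_0\lhd H_1$, then any subset of $H_0$ is a subset of
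$H_1$, or is taken to one by a step meeting this demand. Also, subsets of
$\Gamma$-zero graphs are $\Gamma$-zero.} A graph is \emph{expansively zero} if it
expands to a zero graph. A label is \emph{derivably zero} if it converts to a
graph from which conversions and expansions lead to a zero graph.

\begin{Thrm}[Correctness]\label{thm:main}
For the rules stated above, the following hold.
\begin{description}
\item[(Sound)] Every derivably zero label is null.
\item[(Complete)] Every null basic graph is expansively zero.
\end{description}
\end{Thrm}

\begin{proof}[Proof of soundness]
Conversions and expansions preserve extensions, and zero graphs are null by
Lemma~\ref{lem:zero}(c).
\end{proof}

\subsection{Completeness}\label{sub:compl}

Fix a set $\Gamma$ of basic slices; Theorem~\ref{thm:main} needs only
$\Gamma=\emptyset$. Call a slice $S$ \emph{open} if it is basic and $\{S\}$ does
not expand to a $\Gamma$-zero graph. An open slice is not $\Gamma$-zero. As one
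can expand the slices of a graph one after another, we have:
\begin{description}
\item[(O1)] A basic graph with no open slice expands to a $\Gamma$-zero graph.
\end{description}
Hence, when an open slice is expanded with a basic $T$, one of the two resulting
slices is open. This gives:
\begin{description}
\item[(O2)] For a question $q$ on an open slice $S$, there is a morphism
$\sigma:S\mor S'$ such that $S'$ is open and answers $\sigma q$.
\end{description}

Call a draft \emph{tight} if it has a morphism to an open slice and all its
morphisms to open slices are injective. A tight draft is basic, since morphisms
keep labels. It is not $\Gamma$-zero, by Lemma~\ref{lem:zero}(a).

\begin{Lem}[Smallest image]\label{lem:tight}
Every open slice $S$ has a morphism to a tight draft.
\end{Lem}
\begin{proof}
There are morphisms from $S$ to open slices, such as the identity. Choose one
whose image $D$ has the fewest nodes. Then $D$ is included in an open slice. A
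non-injective morphism from $D$ to an open slice would give, by composition, a
smaller image of $S$. So $D$ is tight.
\end{proof}

\begin{Lem}[Extension]\label{lem:ext}
Every question $q$ on a tight draft $D$ is answered by some tight draft
$D'\supseteq D$.
\end{Lem}
\begin{proof}
By tightness, (O2) and Lemma~\ref{lem:tight}, in this order, we have morphisms
\[ D\mor S\mor S'\mor D', \]
where $S$ and $S'$ are open, $S'$ answers the image of $q$, and $D'$ is tight. Let
$\varphi$ be the composite, so that $D'$ answers $\varphi q$. The draft $D'$ has a
morphism $\rho$ to an open slice. As $D$ is tight, $\rho\varphi$ is injective,
whence so is $\varphi$. Rename the nodes of $D'$ so that $\varphi$ becomes an
inclusion.
\end{proof}

The \emph{natural model} of a sketch $\Sigma$ has the nodes of $\Sigma$ as
elements, and $[r]:=\{(u,v): u\,r\,v\text{ is an arc of }\Sigma\}$ for each
relation name $r$.

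\begin{Lem}[Natural model]\label{lem:nat}
Let $\Sigma$ be a non-zero sketch that answers every question on it. In its
natural model, the assignments satisfying a basic slice $S$ are exactly the
morphisms $S\mor\Sigma$.
\end{Lem}
\begin{proof}
It suffices to show, for basic labels $L$ and nodes $u,v$ of $\Sigma$, that
\[ (u,v)\in[L]\quad\text{iff}\quad u\,L\,v\text{ is an arc of }\Sigma. \]
We use induction on $L$. For a relation name, this is the definition. Let
$L=\ol{T}$. By the claim for the arc labels of $T$, the assignments satisfying $T$
are the morphisms $T\mor\Sigma$. So $(u,v)\in[\ol{T}]$ iff $T$ does not occur at
$(u,v)$. As $\Sigma$ answers $(u,T,v)$ and is not zero, this holds iff
$u\,\ol{T}\,v$ is an arc of $\Sigma$.
\end{proof}

\begin{Prop}[Counter-model]\label{prop:model}
Every open slice $S$ has non-empty extension in some $\Gamma$-model.
\end{Prop}
\begin{proof}
There are countably many questions. List them as $q_0,q_1,\dots$, each one
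infinitely often. By Lemma~\ref{lem:tight}, $S$ has a morphism to a tight draft
$D_0$. If $q_n$ is a question on $D_n$, take a tight $D_{n+1}\supseteq D_n$
answering it, by Lemma~\ref{lem:ext}. Otherwise put $D_{n+1}:=D_n$.

Let $\Sigma:=\bigcup_n D_n$. A question on $\Sigma$ is a question on all $D_n$
from some stage on, so $\Sigma$ answers it. By Lemma~\ref{lem:zero}(b), $\Sigma$
is not $\Gamma$-zero. Thus Lemma~\ref{lem:nat} applies: a basic slice has
non-empty extension in the natural model of $\Sigma$ iff it has a morphism to
$\Sigma$. The slice $S$ has one, and no member of $\Gamma$ does.
\end{proof}

\begin{proof}[Proof of completeness in Theorem~\ref{thm:main}]
Take $\Gamma=\emptyset$. A null basic graph has no open slice, by
Proposition~\ref{prop:model}. So it expands to a zero graph, by (O1).
\end{proof}

\begin{Cor}\label{cor:incl}
An inclusion $L\sqsubseteq K$ is valid iff the graph
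$\{\slc{x\,L\,y,\ x\,\ol{K}\,y}\}$ converts to an expansively zero basic graph.
\end{Cor}
\begin{proof}
This graph has extension $[L]\setminus[K]$. Apply Lemma~\ref{lem:conv},
Proposition~\ref{prop:conv} and Theorem~\ref{thm:main}.
\end{proof}

\section{Hypotheses}\label{sec:hyp}

We now let $\Gamma$ stand for the hypotheses $T\sqsubseteq\bot$, for $T\in\Gamma$.
The rule $\mathtt{Hyp}[\Gamma]$ of~\cite{VV12} deletes a $\Gamma$-erasable slice
from a graph.

\begin{Thrm}[Hypotheses]\label{thm:hyp}
Let $\Gamma$ be a set of basic slices, finite or infinite, and let $G$ be a basic
graph. These conditions are equivalent.
\begin{enumerate}
\item The inclusion $G\sqsubseteq\bot$ holds in every $\Gamma$-model.
\item The rules $\mathtt{Exp}$ and $\mathtt{Hyp}[\Gamma]$ lead from $G$ to a zero
graph.
\item The graph $G$ expands to a $\Gamma$-zero graph.
\end{enumerate}
\end{Thrm}
\begin{proof}
$(1\Rightarrow3)$ By Proposition~\ref{prop:model}, $G$ has no open slice, so (O1)
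applies. $(3\Rightarrow2)$ After expanding, delete the $\Gamma$-erasable slices.
$(2\Rightarrow1)$ Expansion preserves extensions. In a $\Gamma$-model, the deleted
slices and the final graph have empty extension, by Lemma~\ref{lem:zero}(c).
\end{proof}

\section{Conclusion}\label{sec:concl}

We close by comparing the proof with earlier ones.

The calculus and the statements of Theorems~\ref{thm:main} and~\ref{thm:hyp} are
due to Veloso and Veloso~\cite{VV12}. So are conversion to basic form, observation
(O2), and the use of a natural model in which satisfying assignments are
morphisms. Deciding all questions while adding witnesses is Henkin's
method~\cite{Hen49}. Building a relational structure as a union of finite networks
is familiar from Hirsch and Hodkinson~\cite{HH97}.

The saving lies in the passage to the infinite sketch. A proof by co-limits, as
in~\cite{VV12,VV13}, has to form a quotient of the nodes of all the stages. It
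must follow each pair of nodes through later identifications, to ensure
saturation. It must also lift morphisms from the quotient back to a finite stage,
to see that the co-limit is not zero. With tight drafts there is no such quotient,
nodes keep their names, and a finite part of $\Sigma$ is a part of some $D_n$.
Moreover, Lemma~\ref{lem:nat} needs neither rank nor embedded slices, and
hypotheses need no further construction.

The smallest-image argument is modeled on the one that gives the core of a finite
graph~\cite{HN92}, and the core chase~\cite{DNR08} likewise alternates extension
with minimization. A core, however, is minimal only with respect to its
endomorphisms, and may still collapse later: the slice $S$ of
Example~\ref{ex:merge} is a core. We minimize over morphisms to all open slices.
Tightness is thus a finite analogue, for equality alone, of positive closedness,
which is usually obtained by direct limits (see~\cite{BHM09}). We know of no
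earlier use of this choice in a completeness proof for these calculi.

Related graphical systems have model constructions of their own.
Joosten~\cite{Joo18} takes unions of chains for a language without complement,
treating identity as one more label. Stoltenow et al.~\cite{SKS24} obtain models
of nested conditions from fair tableau branches, by coinductive methods. Their
rules differ from those considered here, where the expansion rule of~\cite{VV12}
is used unchanged.

\end{document}
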